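# Proving Rule Repair Hard with Constant Labeling Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Programmatic weak supervision labels data by aggregating the votes of labeling functions (LFs). Li, Gilad, Glavic, Miao, and Roy (KDD 2025) proved that it is NP-hard to repair LFs with the fewest changed votes, subject to thresholds on evidence and accuracy. Their reduction from set cover uses two families of padding datapoints and an auxiliary rule. We give a proof that needs no gadgets. If all LFs start as the same wrong constant, a repair that changes one vote per datapoint is exactly a division of the datapoints into equal shares, and the theorem follows from 3-Partition in a few lines. The same argument gives W[1]-hardness in the number of rules. We also examine how hardness depends on the available predicates.

## 1 Introduction

In programmatic weak supervision [8], training labels come from heuristics called labeling functions, each of which votes for a label or abstains. When the votes are poor, one would like to correct the LFs while disturbing them as little as possible. Li et al. [7] formalize this task as the *rule repair problem*. Each LF is a decision tree, and a repair grows the trees until every labeled datapoint and every rule is sufficiently accurate.

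The main theorem of [7] states that a cheapest repair is NP-hard to find. The proof starts from set cover, which charges once per chosen set, whereas a repair pays for every changed vote. Much of the proof is spent reconciling these two costs and excluding unintended repairs.

*In this work, we reduce from a problem that already has the cost and the constraints of rule repair.* The datapoint threshold will say that every item is placed in a bin. The rule threshold will say that every bin is filled.

**Example 1.** Six positive reviews each contain exactly one of three keywords, and a repair may test only these keywords. Two rules return NEG on every review. Suppose that every review needs a correct vote and every rule must be correct on half of the reviews. At least six votes must change. The repair below achieves this because $1+2=3$.

| keyword | reviews | $r_1$: old (new) | $r_2$: old (new) |
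|---|---|---|---|
| sturdy | 1 | NEG (**POS**) | NEG |
| light | 2 | NEG (**POS**) | NEG |
| cute | 3 | NEG | NEG (**POS**) |

With group sizes $2,2,2$ there is no equal split, and eight changes are needed.

Our contributions are as follows.

- **A Gadget-Free Hardness Proof.** After recalling the problem (**Section 2**), we prove the theorem of [7] by extending Example 1 to $m$ rules (**Section 3**). The only external fact used is the strong NP-completeness of 3-Partition.
- **The Role of the Predicate Space.** Like the original proof, ours chooses the predicates that a repair may use. We show that this choice cannot be avoided under the accuracy formulas of [7] unless P = NP, but can be avoided under those of its integer program (**Section 4**). The main proof does not depend on these results.

## 2 The Repair Framework

### 2.1 Rules and Refinements

Let $\mathcal Y$ be a set of labels that includes ABSTAIN, and let $\mathcal P$ be a nonempty space of Boolean predicates on datapoints. A *rule* $r$ is a binary decision tree with predicates at its inner nodes and labels at its leaves. Its *vote* $r(x)$ is the label of the leaf that $x$ reaches.

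A *refinement* replaces one leaf by a predicate from $\mathcal P$ with two arbitrarily labeled leaves. A *repair* is a sequence of refinements, which turns rules $\mathcal R=(r_1,\dots,r_m)$ into rules $r'_1,\dots,r'_m$.

### 2.2 The Rule Repair Problem

Let $\mathcal X^*$ be a set of $n$ datapoints, each with a true label $y^*_x\neq\mathsf{ABSTAIN}$.

**Evidence and Accuracy.** A repair is judged by three fractions:

$$
\mathrm{Evidence}(x)=\frac{|\{j: r'_j(x)\neq \mathsf{ABSTAIN}\}|}{m},
$$

$$
\mathrm{Acc}(x)=\frac{|\{j: r'_j(x)=y^*_x\}|}{m},\qquad
\mathrm{Acc}(r'_j)=\frac{|\{x\in\mathcal X^*: r'_j(x)=y^*_x\}|}{n}.
$$

**Repair Cost.** The *cost* of a repair is the number of pairs $(x,j)$ with $x\in\mathcal X^*$ and $r'_j(x)\ne r_j(x)$.

**Definition 1 (Rule repair problem [7]).** An instance consists of $\mathcal R$, $\mathcal P$, the labeled set $\mathcal X^*$, and thresholds $\tau_E,\tau_{acc},\tau_{racc}\in[0,1]$. A repair is *feasible* if

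$$
\mathrm{Evidence}(x)\ge\tau_E,\qquad \mathrm{Acc}(x)\ge\tau_{acc},\qquad \mathrm{Acc}(r'_j)\ge\tau_{racc}
$$

for all $x\in\mathcal X^*$ and all $j$. The task is to find a feasible repair of minimum cost.

As in the hardness proof of [7], the predicate space is part of the instance. We omit the model that aggregates the votes, since it affects neither cost nor feasibility.

**Theorem 1** ([7, Theorem 1]). *Finding a minimum-cost feasible repair is NP-hard in the size of $\mathcal R$.*

## 3 Reduction from 3-Partition

An instance of **3-Partition** consists of positive integers $B,a_1,\dots,a_{3m}$ with $\sum_i a_i=mB$ and $B/4<a_i<B/2$. The question is whether the $a_i$ can be split into $m$ groups, each of sum $B$. This problem is strongly NP-complete: it remains NP-complete when $B$ is bounded by a fixed polynomial in $m$ [3, problem SP15].

### 3.1 Proof of Theorem 1

Given such an instance, we build the following instance of rule repair.

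- $\mathcal X^*$ consists of disjoint *blocks* $X_1,\dots,X_{3m}$ with $|X_i|=a_i$, so $n=mB$. Every true label is POS.
- Each of the $m$ rules is a single leaf labeled NEG.
- $\mathcal P$ consists of the predicates "$x\in X_i$".
- The thresholds are $\tau_E=1$ and $\tau_{acc}=\tau_{racc}=1/m$.

The construction takes time polynomial in $m=|\mathcal R|$. We claim that it has a feasible repair of cost at most $mB$ if and only if the $a_i$ can be split as required.

The evidence constraint says exactly that no rule abstains. The votes of a repair that satisfies it are therefore described by the sets

$$A_j=\{x\in\mathcal X^*: r'_j(x)=\mathsf{POS}\}.$$

Each $A_j$ is a union of blocks, because no predicate splits a block. Conversely, any union of blocks can be obtained: test its blocks one after another, returning POS on a match and NEG if none matches. In terms of these sets,

$$
\text{the repair is feasible}\iff \bigcup_j A_j=\mathcal X^*\ \text{ and }\ |A_j|\ge B\text{ for all }j,
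$$

and its cost is $\sum_j|A_j|$.

**($\Rightarrow$)** Consider a feasible repair of cost at most $mB$. Each of the $m$ sets $A_j$ has at least $B$ elements, so each has exactly $B$. They cover $mB$ datapoints, so they are disjoint. Thus they split the blocks into $m$ groups, each of total size $B$.

**($\Leftarrow$)** Given a split, let $A_j$ be the union of the blocks in group $j$. This repair is feasible and costs $mB$. ∎

### 3.2 Comparison with the Original Proof

For a set cover instance with $u$ elements and $s$ sets, the construction of [7] compares with ours as follows.

| | Li et al. [7] | Section 3.1 |
|---|---|---|
| Rules | one per set, plus an auxiliary rule | copies of one constant |
| Padding that evens out costs | $us^2$ datapoints | none |
| Padding that blocks unwanted repairs | $3us^2$ datapoints | none |
| $\tau_{racc}$ | $3us^2/(u+4us^2)$ | $1/m$ |
| Analysis | exclude two kinds of refinement, then estimate the cover size from the cost | one exact count |

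Repeated rules are only a convenience. For distinct trees, let $r_j$ test "$x\in X_j$" with NEG at both leaves, and grow the same chain of tests at each leaf.

The instances of [7] can be solved in $2^{O(m)}$ times polynomial time, by trying all relabelings of the two leaves of each rule. Our reduction gives a stronger form of hardness in the size of $\mathcal R$.

**Corollary 1.** *Rule repair is W[1]-hard when parameterized by the number of rules.*

*Proof.* Deciding whether items fit into $m$ bins of capacity $B$, with all numbers in unary, is W[1]-hard in $m$ [4]. We may assume that the total size is at most $mB$, and add items of size one until it equals $mB$. The equivalence in Section 3.1 used only this total, so it applies unchanged. ∎

## 4 The Role of the Predicate Space

We now consider the poorest and the richest predicate spaces. The proofs are in the appendix.

**A Single Trivial Predicate.** In the reduction of [7], the input rules contain membership tests, while refinements may use only the always-true predicate. This setting also has a short proof, which uses one extra datapoint and does not need strong NP-completeness.

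**Proposition 1.** *Rule repair is NP-hard when each input rule has one inner node and refinements may use only the always-true predicate.*

**Partitioning Predicates.** Following [7], call $\mathcal P$ *partitioning* if any two datapoints are separated by one of its predicates. We assume that such a predicate can be found, and that predicates can be evaluated, in polynomial time.

As observed in [7], every table of votes is then attainable. Indeed, at most $n-1$ splits per rule send all datapoints to different leaves. One more refinement per leaf, with two equal labels, sets each vote as desired.

**Proposition 2.** *For partitioning predicate spaces, the problem of Definition 1 is solvable in polynomial time.*

Hence, unless P = NP, every proof of Theorem 1 must restrict the predicates.

**The Integer Program.** The mixed-integer linear program (MILP) in [7, Section 3.1] normalizes accuracy differently. For each datapoint and each rule, it requires the number of correct votes to be at least the threshold times the number of *non-abstaining* votes. The two versions coincide when $\tau_E=1$, so Section 3.1 proves Theorem 1 for both. The MILP version is hard even without a restriction on the predicates.

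**Proposition 3.** *With the accuracy constraints of the MILP, rule repair is NP-hard for partitioning predicate spaces.*

## 5 Related Work

**Repairing and selecting rules.** The closest work is that of Li et al. [7], to whom the model and Theorem 1 are due. We know of no other proof of that theorem. Proposition 1 streamlines their construction: it keeps their membership tests and replaces all padding by one datapoint. Their hardness proof for single-rule refinement also uses one extra datapoint. Kolaitis et al. [6] prove hardness for the different task of selecting a subset of rules with small error.

**Packing and vote editing.** Choosing a bound so tight that every bin must be filled exactly is the standard way to use 3-Partition [3]. Tight instances of unary bin packing appear in [4]. Our contribution is the observation that rule repair contains this structure directly. Proposition 2 follows the familiar use of network flows to change individual votes at minimum cost, as in the work of Faliszewski et al. on microbribery [2].

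## 6 Conclusions and Future Work

Rule repair is NP-hard already when all rules are the same constant and all datapoints have the same true label. The difficulty lies in sharing groups of inseparable datapoints evenly among the rules. Our main reduction concerns exact optima, and a natural next question is how well the repair cost can be approximated.

## A Proof of Proposition 1

Exact Cover asks whether some of the given sets $S_1,\dots,S_m\subseteq U$ partition $U$. It is NP-complete [5]. We build the following instance.

- $\mathcal X^*=U\cup\{z\}$ for a new datapoint $z$. The true label is POS on $U$ and NEG on $z$.
- Rule $r_j$ tests "$x\in S_j$" and has NEG at both leaves.
- The thresholds are $\tau_E=1$, $\tau_{acc}=1/m$, and $\tau_{racc}=0$.

We claim that a feasible repair of cost at most $|U|$ exists if and only if an exact cover does.

**($\Rightarrow$)** Every element of $U$ needs a changed vote. By the cost bound, each gets exactly one and $z$ gets none. The always-true predicate splits nothing, so $r'_j$ is constant on $S_j$ and on its complement, which contains $z$. Hence the set on which $r_j$ changes is either $S_j$ or empty. The nonempty sets among these partition $U$.

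**($\Leftarrow$)** For each $S_j$ in an exact cover, refine the true leaf of $r_j$ to return POS. This repair is feasible and costs $|U|$. ∎

## B Proof of Proposition 2

Every table of votes is attainable in polynomial time, so it suffices to find an optimal table. Replacing a changed vote by the true label neither increases the cost nor decreases any evidence or accuracy. We therefore seek a smallest set $F$ of wrong or abstaining votes $(x,j)$ to correct.

Before the repair, let $c_x$ and $e_x$ count the correct and the non-abstaining votes on $x$, and let $d_j$ count the correct votes of $r_j$. Build a network with nodes $s$ and $t$, two nodes $x$ and $\bar x$ per datapoint, and one node $j$ per rule. Its arcs are:

- $s\to x$, with lower bound $\lceil m\tau_{acc}\rceil-c_x$;
- $x\to\bar x$, with lower bound $\lceil m\tau_E\rceil-e_x$;
- a *vote arc* $x\to j$ if $r_j(x)$ is a wrong label, or $\bar x\to j$ if $r_j$ abstains on $x$;
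- $j\to t$, with lower bound $\lceil n\tau_{racc}\rceil-d_j$;
- $t\to s$.

Negative or unspecified lower bounds are zero. Vote arcs have capacity one and cost one. All other arcs have capacity $mn$ and cost zero.

Sending one unit along each vote arc of $F$ determines all other flows by conservation. The flow on $s\to x$ counts the corrected votes on $x$. The flow on $x\to\bar x$ counts the corrected abstentions on $x$. The flow on $j\to t$ counts the corrected votes of $r_j$.

The lower bounds are thus exactly the constraints of Definition 1, and feasible sets $F$ correspond to integral circulations of cost $|F|$. One exists, since correcting every vote is feasible. With integral bounds, an integral minimum-cost circulation can be found in polynomial time [1]. ∎

## C Proof of Proposition 3

Vertex Cover asks whether a graph $(V,E)$ has a set of at most $k$ vertices that meets every edge. It is NP-complete [5]. We build the following instance, with $m=|V|$ and $n=|E|+1$.

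- $\mathcal X^*=E\cup\{z\}$ for a new datapoint $z$. Every true label is POS.
- $\mathcal P$ is any partitioning space, such as the equality tests.
- For $v\in V$, rule $r_v$ returns NEG on $z$, abstains on the edges at $v$, and returns POS on all other edges.
- The thresholds are $\tau_E=(m-1)/m$, $\tau_{acc}=0$, and $\tau_{racc}=(n-1)/n$.

The evidence constraint allows at most one abstention per datapoint. A rule with $c$ correct and $w$ wrong non-abstaining votes meets its constraint exactly when $c\ge(n-1)w$. In other words, it must either make no error or be correct on $n-1$ datapoints.

We claim that a feasible repair of cost at most $|E|+k$ exists if and only if a vertex cover of size at most $k$ does.

**($\Rightarrow$)** Every edge starts with two abstentions, so at least one of its votes changes. Let $C$ contain every vertex whose vote on $z$ changes, together with one endpoint of every edge that has at least two changed votes. The cost is at least $|E|+|C|$, so $|C|\le k$.

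Suppose that an edge $uv$ has no endpoint in $C$. Then $r'_u$ and $r'_v$ still err on $z$, so both must be correct on $uv$, where they used to abstain. Thus $uv$ has two changed votes, and hence an endpoint in $C$. This contradiction shows that $C$ is a vertex cover.

**($\Leftarrow$)** Let $C$ be a vertex cover of size at most $k$. Correct the vote on $z$ of every vertex in $C$. On each edge, correct the vote of one endpoint, choosing the endpoint outside $C$ if there is one.

Each datapoint now has at most one abstention. The rules of vertices in $C$ make no error, and all other rules are correct on every edge. This repair is feasible and costs $|E|+|C|\le|E|+k$. ∎
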